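# Large deviations of stochastic networks with reservation: rare events reveal the hidden matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a car-sharing network with double reservation, each booking ties two stations together until the car is picked up. The states of the stations do not record these ties and do not form a Markov process. Fricker and Mohamed proved that a station nevertheless becomes Markov as the network grows. We ask whether this remains true when a rare event occurs.

On a finite time interval, starting with all cars parked, we prove a full large deviation principle for the station histories, with an explicit rate function, for any capacity and any law of the durations. The proof also covers initially empty star-shaped loss networks of any capacity.

We then answer the question in the negative, for exponential durations, capacity at least two, and an initial occupancy law with full support. Conditioned on a small excess $\varepsilon$ of stations with no available car at time $T$, a station stays in the limit at distance of order $\varepsilon$ from the set of Markov processes, for all $T$ outside a locally finite set. Moreover, the rate function of the empirical distribution process is not the time integral of a non-negative Lagrangian.

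**Contents.** 1. Introduction. 2. The model. 3. The rate function. 4. Large deviation principle. 5. A station conditioned on a rare event. 6. Memory of the rate function.

## 1. Introduction

This paper concerns rare events in a large car-sharing system whose users book a car and a parking space together. A mean-field limit tells the operator how many stations will typically run out of cars. It says neither how unlikely a worse day is, nor how the network behaves on such a day. We study both points for the model of Fricker and Mohamed [10].

### 1.1. Double reservation model

There are $N$ stations with $K$ spaces each. Users arrive at each station at rate $\lambda$ and draw a destination uniformly among the $N$ stations. If the origin has an available car and the destination has a free space, both are booked at once. Otherwise the user is lost. The car is picked up after a *reservation time* and returned after a *trip time*. In [10] these are independent and exponential, with parameters $\nu$ and $\mu$.

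The state of a station is $Z=(R^r,R,V,V^r)$. Its components count the spaces booked by users not yet driving, the spaces booked by driving users, the available cars and the booked cars. Their sum is denoted by $S$, and $\Lambda^N(r)$ is the empirical distribution of the $N$ states at time $r$.

### 1.2. The hidden matching

A pick-up changes two stations, and the states of the stations do not tell which two go together. This matching drops out of the drift of $\Lambda^N$. That is why a station converges to a non-homogeneous Markov process $\overline Z$ [10, Theorem 2].

Rare events are governed by exponential moments, in which the effects on the two ends are multiplied rather than added. Hence our question: *does the asymptotic Markov property survive at the scale of large deviations?*

### 1.3. Discussion of the model

**Initial state and durations.** A horizon $T>0$ is fixed, and the following is assumed throughout.

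**(A)** At time $0$ there is no booking and no car on the road. Station $i$ holds a deterministic number $v_i^N$ of cars. The empirical law of the $v_i^N$ converges to a law $m$ with $m(0)<1$ and $m(K)<1$. The pairs (reservation time, trip time) are i.i.d., with an arbitrary law $G$ on $(0,\infty)^2$.

**The Markov question.** It is asked for the durations of [10], under the additional assumption

**(B)** $K\ge2$, $G=\mathrm{Exp}(\nu)\otimes\mathrm{Exp}(\mu)$, and $m(v)>0$ for $0\le v\le K$.

The case $K=1$ is excluded because all pending bookings then join stations in the same two states, so that $\Lambda^N$ is itself Markov.

**What is not covered.** We do not treat the stationary regime, or initial states with pending bookings.

### 1.4. Main results and contribution

#### 1.4.1. Large deviations

The *history* of a station lists the booking, pick-up and return times of its outgoing and incoming trips. Under (A), the empirical measure of the histories satisfies a large deviation principle (Theorem 1).

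A law $Q$ of histories can have finite cost only if its outgoing and incoming trips have the same mean measure $\gamma_Q$. When finite, the cost is

$$I(Q)=H(Q\mid P_Q)-H(\gamma_Q\mid \kappa_Q).\tag{1}$$

Here $H$ is the relative entropy, while $P_Q$ and $\kappa_Q$ are the law of a station and the intensity of trips in the mean field created by $Q$. The first term is the usual cost in a mean-field system. It charges each atypical trip at both ends, and the second term refunds one of the two charges.

#### 1.4.2. Loss of the Markov property

Under (A) and (B), the answer to the question is negative in two senses.

First, condition the network on $\Lambda^N(T)(f)$ exceeding its limit by a small $\varepsilon>0$. Every limit law of the trajectory of a uniformly chosen station is then at total variation distance at least $c\varepsilon$ from all Markov laws (Theorem 2). For each $T$, this holds for all $f$ outside a hyperplane. For $f=\mathbf 1_{\{V=0\}}$, it holds for all $T$ outside a locally finite set.

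Second, two trajectories of $\Lambda^N$ with finite cost can meet, while switching from one to the other at the meeting time has infinite cost (Theorem 3). So the rate function is not an integral action of the kind obtained for Markov mean-field models.

### 1.5. Related works

Bourdais and Fricker [3] studied double reservation through an approximate Markov model, and the mean-field limit is proved in [10]. Fayolle and Fricker [9] analyze limiting equations for parking space reservation. For Markov mean-field jump systems, large deviations are well developed: see Léonard [16], Dupuis, Ramanan and Wu [8] for simultaneous jumps, and Puhalskii [17] for a loss network.

The closest works concern star-shaped loss networks, where a call holds several links and releases them together. Graham and Méléard [11] proved propagation of chaos and a central limit theorem. They found that simultaneous release adds terms to the bracket of the Gaussian limit. They also obtained a large deviation upper bound [12], and a full principle for links of capacity one [13]. Graham and O'Connell [14] treated the invariant law. We know of no full dynamical principle for larger capacities. Corollary 1 gives one for an initially empty network.

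The form "vertex entropy minus edge entropy", and the counting behind it, come from sparse random graphs. See Doku-Amponsah and Mörters [7], Bordenave and Caputo [2] and, for general marks, Baldasso, Oliveira, Pereira and Reis [1] and Ramanan and Yasodharan [18]. We need a lower bound on the event that *every* station respects its constraints. This event is not open, so it is not covered by those principles, and we give a direct proof. The passage from minimizers to conditioned laws is the Gibbs conditioning argument of Csiszár [5].

### Outline of the paper

Section 2 writes the network as a weighted Poisson graph. Section 3 studies the rate function, and Section 4 proves the large deviation principle. Sections 5 and 6 prove Theorems 2 and 3.

## 2. The model

### 2.1. Histories

A trip is a triple $\omega=(s,t,u)$ of booking, pick-up and return times, in the compact space

$$E=\{0\le s\le T,\ s\le t\le u\le\infty\}.$$

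Let $\kappa$ be the measure on $E$ under which $s$ has intensity $\lambda\,ds$ and $(t-s,u-t)$ has law $G$. Let $\mathcal M$ be the space of finite point measures on $E$. Spaces of measures carry the weak topology.

A history is $x=(v,\xi^-,\xi^+)\in\mathcal X=\{0,\dots,K\}\times\mathcal M^2$. It consists of the initial number of cars, the outgoing trips and the incoming trips. It determines the state $Z(r)$ at each time $r$:

$$R^r(r)=\xi^+(s\le r<t),\qquad R(r)=\xi^+(t\le r<u),\qquad V^r(r)=\xi^-(s\le r<t),$$

$$V(r)=v+\xi^+(u\le r)-\xi^-(s\le r),\qquad S(r)=v+\xi^+(s\le r)-\xi^-(t\le r).$$

Let $x_i$ be the history of station $i$. Put

$$L^N=\frac1N\sum_{i=1}^N\delta_{x_i},\qquad \Pi=m\otimes \mathrm{Poi}(\kappa)\otimes\mathrm{Poi}(\kappa),$$

where $\mathrm{Poi}(\kappa)$ is the law of a Poisson process with intensity $\kappa$.

Let $\mathcal A$ be the set of *admissible* histories, those with $V\ge0$ and $S\le K$ on $[0,T]$. For these, $Z$ takes values in $\Sigma_K=\{z\in\mathbb N^4:|z|\le K\}$, where $|z|$ is the sum of the coordinates.

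Admissibility says that the $(v+n)$-th outgoing booking does not precede the $n$-th incoming return, and that the $(K-v+n)$-th incoming booking does not precede the $n$-th outgoing pick-up. Hence $\mathcal A$ is closed. On its boundary one of these inequalities is an equality, so the boundary is $\Pi$-null.

For a history $x$ and a probability $Q$ on $\mathcal X$, set

$$A(r,x)=\mathbf 1_{\{V(r-)>0\}},\quad B(r,x)=\mathbf 1_{\{S(r-)<K\}},\quad a_Q(r)=Q(A(r)),\quad b_Q(r)=Q(B(r)).$$

As functions of a trip $\omega$, these are evaluated at its booking time $s$. Define

$$\Phi(Q)=\int(1-a_Qb_Q)\,d\kappa=\lambda\int_0^T\big(1-a_Q(r)b_Q(r)\big)\,dr .$$

For each $Q$, the functions $A(r,\cdot)$ and $B(r,\cdot)$ are $Q$-a.s. continuous for all but countably many $r$. Thus $\Phi$ is bounded and continuous.

### 2.2. The network as a weighted Poisson graph

We use the likelihood formula for marked point processes [4, Chapter VIII]. If a process has bounded predictable intensity $\rho$ relative to the finite intensity of a Poisson process, then its law has density $\prod\rho\cdot\exp\int(1-\rho)$ relative to the Poisson law. The product runs over the points.

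Let $\mathbb P$ be the law of the set of accepted triples (origin, destination, trip). Let $\widetilde{\mathbb P}$ be the law of a Poisson process with intensity $\kappa/N$ for each ordered pair of stations.

**Lemma 1 (Density).** $\quad d\mathbb P/d\widetilde{\mathbb P}=\mathbf 1_{\{L^N(\mathcal A)=1\}}\,e^{N\Phi(L^N)}$.

*Proof.* Draw both durations at the booking time. The accepted trips from $i$ to $j$ then have intensity $A(s,x_i)B(s,x_j)\kappa(d\omega)/N$. Almost surely, distinct trips have no time in common. So the product in the likelihood formula is $1$ if all histories are admissible, and $0$ otherwise. The exponent is $N\Phi(L^N)$. ∎

## 3. The rate function

### 3.1. Definition

For finite measures $\gamma=g\kappa$, put $H(\gamma\mid\kappa)=\int(g\log g-g+1)\,d\kappa$, and put $H=\infty$ without absolute continuity. For probabilities this is the relative entropy. With suprema over bounded measurable $\varphi$,

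$$H(Q\mid\Pi)=\sup_\varphi\{Q(\varphi)-\log\Pi(e^\varphi)\},\qquad H(\gamma\mid\kappa)=\sup_\varphi\{\gamma(\varphi)-\kappa(e^\varphi-1)\}.\tag{2}$$

Call $Q$ *feasible* if $v$ has law $m$, $Q(\mathcal A)=1$, and $\xi^-$ and $\xi^+$ have the same mean measure $\gamma_Q$. If also $H(Q\mid\Pi)<\infty$, test the first formula on truncations of $\xi^-(\varphi)+\xi^+(\varphi)$. The Laplace functional of the Poisson process shows that $\gamma_Q$ is finite and that

$$H(Q\mid\Pi)\ge 2H(\gamma_Q\mid\kappa).\tag{3}$$

For such $Q$ define

$$I(Q)=H(Q\mid\Pi)-H(\gamma_Q\mid\kappa)-\Phi(Q),\tag{4}$$

and set $I(Q)=\infty$ for all other $Q$.

### 3.2. Tilted McKean–Vlasov laws

A function of $(\omega,x)$ is *predictable* if it depends on $x$ only through $v$ and the trips booked before $s$. For bounded predictable $\rho^\pm\ge0$, let $\Pi^\rho$ be the law under which $v\sim m$ and $\xi^\pm$ has intensity $\rho^\pm\kappa$. Then

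$$\frac{d\Pi^\rho}{d\Pi}=\prod_{\omega\in\xi^-}\rho^-(\omega)\prod_{\omega\in\xi^+}\rho^+(\omega)\ \exp\int(2-\rho^--\rho^+)\,d\kappa .\tag{5}$$

Let $D=(D^-,D^+)$ be predictable with $\|D\|_\infty\le1$. For a probability $Q$, put

$$\alpha(\omega)=Q\big(Ae^{D^-(\omega)}\big),\qquad\beta(\omega)=Q\big(Be^{D^+(\omega)}\big).$$

Let $\Psi_D(Q)=\Pi^\rho$ with $\rho^-=Ae^{D^-}\beta$ and $\rho^+=Be^{D^+}\alpha$.

Write $\|\cdot\|$ for total variation, and $\|\cdot\|_r$ for its restriction to $v$ and the trips booked before $r$. Thinning the same Poisson processes gives

$$\|\Psi_D(Q)-\Psi_D(Q')\|_r\le C\int_0^r\|Q-Q'\|_s\,ds .$$

By Picard iteration, $\Psi_D$ has a unique fixed point $Q^D$. By Grönwall's lemma, with $C$ depending only on $\lambda$ and $T$,

$$\|Q-Q^D\|\le C\|Q-\Psi_D(Q)\|\quad\text{for every }Q.\tag{6}$$

Put $P=Q^0$, $a=a_P$ and $b=b_P$. By (A), $a$ and $b$ are bounded below on $[0,T]$. For exponential durations, $Z$ is under $P$ the McKean–Vlasov process $\overline Z$ of [10]. Taking $Q=P$ in (6) gives

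$$\|Q^D-P\|\le C\|D\|_\infty.\tag{7}$$

Finally, write $\Sigma D(x)=\sum_{\omega\in\xi^-}D^-(\omega,x)+\sum_{\omega\in\xi^+}D^+(\omega,x)$ and

$$\mathcal E_D(Q)=Q(\Sigma D)-\int(\alpha\beta-a_Qb_Q)\,d\kappa .$$

**Proposition 1 (Stability).** *There is $c>0$ such that, for all such $D$ and all $Q$ with $I(Q)<\infty$,*

$$I(Q)-\mathcal E_D(Q)=H(Q\mid\Psi_D(Q))-H(\gamma_Q\mid\alpha\beta\kappa)\ \ge\ c\,\|Q-Q^D\|^2 .\tag{8}$$

*Moreover $I(Q^D)=\mathcal E_D(Q^D)$.*

For $D=0$, this is formula (1) with $P_Q=\Psi_0(Q)$ and $\kappa_Q=a_Qb_Q\kappa$. It also shows that $P$ is the only zero of $I$.

*Proof.* Write $\gamma_Q=g\kappa$. Under $Q$, almost surely $A=1$ at outgoing bookings and $B=1$ at incoming bookings.

For bounded $\varphi,\psi$ on $E$, take $\rho^-=Ae^{D^-+\varphi}$ and $\rho^+=Be^{D^++\psi}$. Since $H(Q\mid\Pi^\rho)\ge0$, formula (5) gives

$$H(Q\mid\Pi)\ge Q(\Sigma D)+\int\big(g\varphi+g\psi+2-\alpha e^\varphi-\beta e^\psi\big)\,d\kappa .$$

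Let $\varphi$ and $\psi$ be truncations of $\log(g/\alpha)$ and $\log(g/\beta)$. By monotone convergence,

$$H(Q\mid\Pi)\ge Q(\Sigma D)+H(\gamma_Q\mid\kappa)+H(\gamma_Q\mid\alpha\beta\kappa)+\int(1-\alpha\beta)\,d\kappa .$$

This says that $H(\gamma_Q\mid\alpha\beta\kappa)\le I(Q)-\mathcal E_D(Q)$. In particular $g\log(\alpha\beta)$ is integrable. Applying (5) to $\Psi_D(Q)$ now gives

$$H(Q\mid\Psi_D(Q))=H(Q\mid\Pi)-Q(\Sigma D)-\int\big(g\log(\alpha\beta)+2-2\alpha\beta\big)\,d\kappa ,$$

which rearranges to the equality in (8). The two facts together yield

$$H(Q\mid\Psi_D(Q))\le2\big(I(Q)-\mathcal E_D(Q)\big).$$

Pinsker's inequality and (6) give the inequality in (8).

Under $Q^D$, histories are admissible and both mean measures equal $\alpha\beta\kappa$. The entropy $H(Q^D\mid\Pi)$ is finite by (5). So (8) applies to $Q^D$, and both entropies in it vanish. ∎

## 4. Large deviation principle

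For $Q$ carried by $\mathcal A$, let $\Lambda_Q(r)$ be the law of $Z(r)$ under $Q$.

**Theorem 1 (Large deviations).** *Under (A), $(L^N)$ satisfies a large deviation principle at speed $N$ with the good rate function $I$ of (4). The processes $(\Lambda^N)$ satisfy one in $\mathcal D([0,T],\mathcal P(\Sigma_K))$, with the good rate function*

$$J(\Lambda)=\inf\{I(Q):\Lambda_Q=\Lambda\}.$$

The proof is in Section 4.2. It rests on a result about Poisson graphs, which we state for points with any number $k\ge2$ of ends.

### 4.1. Poisson graphs with a constraint at every node

In this subsection, $E$ is any compact metric space and $\kappa$ is a finite measure on it. Nodes have types $v_i^N\in\{0,\dots,K\}$, whose empirical law tends to $m$. Under $\widetilde{\mathbb P}$, each ordered $k$-tuple of nodes carries an independent Poisson process of marks with intensity $N^{1-k}\kappa$.

The history of a node is $(v,\xi^1,\dots,\xi^k)$, where $\xi^\ell$ lists the marks of the points of which it is the $\ell$-th end. Let $\Pi=m\otimes\mathrm{Poi}(\kappa)^{\otimes k}$. A history with no point is *idle*. Let $\mathcal A$ be a set of histories such that:

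- $\mathcal A$ is closed, has $\Pi$-null boundary and contains the idle histories;
- for each $\ell$, there is a type $v_\ell$ with $m(v_\ell)>0$ such that $\mathcal A$ contains every history of type $v_\ell$ consisting of a single point in $\xi^\ell$.

Feasibility now requires the $k$ mean measures to be equal, and (3) holds with $k$ in place of $2$. Put

$$\tilde I(Q)=H(Q\mid\Pi)-(k-1)H(\gamma_Q\mid\kappa)$$

for feasible $Q$ of finite entropy, and $\tilde I=\infty$ otherwise. Let $\Omega_N=\{L^N(\mathcal A)=1\}$. Let $\Omega_N^*\subset\Omega_N$ be the event that, in addition, each point has $k$ distinct ends.

**Proposition 2 (Constrained graphs).** *Under $\widetilde{\mathbb P}$, $(L^N)$ is exponentially tight. Moreover, for every $Q$:*

*(i) for each $M<\tilde I(Q)$, some neighborhood $\mathcal U$ of $Q$ satisfies*
$$\limsup_N N^{-1}\log\widetilde{\mathbb P}(L^N\in\mathcal U,\ \Omega_N)\le-M;$$

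*(ii) every neighborhood $\mathcal U$ of $Q$ satisfies*
$$\liminf_N N^{-1}\log\widetilde{\mathbb P}(L^N\in\mathcal U,\ \Omega_N^*)\ge-\tilde I(Q).$$

The proof has five steps.

**STEP 1: EXPONENTIAL TIGHTNESS.** Let $\chi(n)=n\sqrt{\log(1+n)}$ and

$$\mathcal K_C=\{Q:\ Q(\chi(\xi^\ell(E)))\le C\text{ for all }\ell\}.$$

This set is compact. The mean measures are continuous on it, by uniform integrability.

For fixed $\ell$, the variables $\xi_i^\ell(E)$, $1\le i\le N$, are i.i.d. Poisson, and $e^\chi$ is integrable for the Poisson law. Chernoff's bound gives $\widetilde{\mathbb P}(L^N\notin\mathcal K_C)\le ke^{-N(C-C_0)}$ for a constant $C_0$.

**STEP 2: AN EXACT IDENTITY.** Let $\pi$ be a finite Borel partition of $E$. The *pattern* of a history consists of its type and the numbers $\xi^\ell(c)$, for $c\in\pi$. We write $Q^\pi$ for the law of the pattern, and $\gamma^\pi=(\gamma(c))_{c\in\pi}$.

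Let $\widehat{\mathbb P}$ be the law under which all the $kN$ processes $\xi_i^\ell$ are independent with law $\mathrm{Poi}(\kappa)$. Under both $\widetilde{\mathbb P}$ and $\widehat{\mathbb P}$, the totals $n_c^\ell=\sum_i\xi_i^\ell(c)$ are Poisson with mean $N\kappa(c)$, independently for different cells. Given the totals, all ends are independent and uniform. The only difference is that $n_c^1,\dots,n_c^k$ are equal under $\widetilde{\mathbb P}$ and independent under $\widehat{\mathbb P}$.

Let $y=(y_1,\dots,y_N)$ be patterns with $n_c^\ell=n_c$ for all $\ell$, and with $n_c=0$ when $\kappa(c)=0$. Then

$$\widetilde{\mathbb P}(y)=\widehat{\mathbb P}(y)\prod_{c\in\pi}\Big(e^{-N\kappa(c)}\frac{(N\kappa(c))^{n_c}}{n_c!}\Big)^{1-k}=\widehat{\mathbb P}(y)\,e^{N(k-1)H(n/N\mid\kappa^\pi)+O(\log N)}.\tag{9}$$

The last equality is Stirling's formula. It is uniform for bounded $n/N$.

**STEP 3: THE UPPER BOUND.** Take $C>M+C_0$. By Step 1, it suffices to bound the probability of $\{L^N\in\mathcal U\cap\mathcal K_C\}\cap\Omega_N$. As $N\to\infty$, any limit of values taken by $L^N$ on $\{L^N\in\mathcal K_C\}\cap\Omega_N$ is feasible and lies in $\mathcal K_C$. We may therefore assume that $Q$ has these two properties. Write $\gamma=\gamma_Q$.

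Take nested partitions with mesh tending to $0$, whose cells have $\gamma$-null boundaries. For each of them, $Q'\mapsto Q'^\pi$ is continuous at $Q$. So are the mean numbers of points in the cells, for $Q'\in\mathcal K_C$. If $\gamma$ charges a $\kappa$-null cell, the event has probability zero for small $\mathcal U$. Otherwise $H(\gamma^\pi\mid\kappa^\pi)$ is finite for all these partitions.

The patterns generate the Borel $\sigma$-field, so $H(Q^\pi\mid\Pi^\pi)$ increases to $H(Q\mid\Pi)$. Also,

$$H(\gamma^\pi\mid\kappa^\pi)\le\min\{H(\gamma\mid\kappa),\ H(Q^\pi\mid\Pi^\pi)/k\}.$$

Whether or not $H(Q\mid\Pi)$ is finite, (2) thus provides a partition $\pi$ and a bounded function $\varphi$ of the pattern such that

$$Q(\varphi)-\log\Pi(e^\varphi)-(k-1)H(\gamma^\pi\mid\kappa^\pi)>M .$$

Given $\varepsilon>0$, choose $\mathcal U$ so that $L^N\in\mathcal U\cap\mathcal K_C$ implies

$$L^N(\varphi)\ge Q(\varphi)-\varepsilon,\qquad H(n/N\mid\kappa^\pi)\le H(\gamma^\pi\mid\kappa^\pi)+\varepsilon .$$

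By independence and the arithmetic–geometric mean inequality, $\widehat{\mathbb E}\,e^{NL^N(\varphi)}\le(\Pi(e^\varphi)+o(1))^N$. Markov's inequality and (9) give (i) when $\varepsilon$ is small.

**STEP 4: MOVING AWAY FROM THE BOUNDARY.** Let $\tilde I(Q)<\infty$. Mix $Q$ with a fraction $\varepsilon$ of idle histories with types of law $m$. This preserves feasibility. Since $H(\cdot\mid\Pi)$ is convex and $H((1-\varepsilon)\gamma_Q\mid\kappa)\to H(\gamma_Q\mid\kappa)$, it increases $\tilde I$ by at most $o(1)$. So we may assume that $Q$ charges the idle history of every type in the support of $m$. Write $\gamma=\gamma_Q=g\kappa$.

Fix nested partitions $\pi_j$ with mesh tending to $0$. Let $\mathcal A_j$ be the set of histories with at most $j$ points such that every history with the same $\pi_j$-pattern lies in $\mathcal A$. These sets increase and cover the interior of $\mathcal A$. Hence $Q(\mathcal A_j)\to1$.

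Discarding $\mathcal A_j^c$ removes the mean measures $\gamma_j^\ell=\int_{\mathcal A_j^c}\xi^\ell\,dQ\le\gamma$, whose masses tend to $0$. We hand these points to idle nodes. Precisely, define $Q_j$ as follows:

1. Restrict $Q$ to $\mathcal A_j$.
2. For each $\ell$, add histories of type $v_\ell$ with a single point in $\xi^\ell$, distributed according to $\gamma_j^\ell$.
3. Adjust the masses of the idle histories so that the type has law $m$.

The adjustments tend to $0$. So, for large $j$, $Q_j$ is a probability and still charges those idle histories. It is feasible, is carried by $\mathcal A_j$, has mean measure exactly $\gamma$, and tends to $Q$ in total variation.

The density $dQ_j/d\Pi$ is at most $dQ/d\Pi$, plus a constant on idle histories, plus a constant times $g(\omega)$ on single-point histories. This bound does not depend on $j$, and it lies in $L\log L$ by (3). By dominated convergence, $\tilde I(Q_j)\to\tilde I(Q)$. It therefore suffices to prove (ii) for $Q=Q_j$.

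**STEP 5: THE LOWER BOUND.** Fix $\varepsilon>0$. Take $\pi=\pi_{j'}$ with $j'\ge j$ so large that:

- $H(\gamma^\pi\mid\kappa^\pi)\ge H(\gamma\mid\kappa)-\varepsilon$;
- every law carried by histories with at most $j$ points, whose pattern law is close enough to $Q^\pi$, lies in $\mathcal U$.

The law $Q^\pi$ has finite support. Give each non-idle pattern $y$ to $\lfloor NQ^\pi(y)\rfloor$ nodes of its type. In each cell, the $k$ totals then differ by $O(1)$. Equalize them with $O(1)$ single-point patterns of the types $v_\ell$, and leave the other nodes idle. For large $N$ there are enough nodes, because $Q$ charges the idle histories.

By Stirling's formula, these pattern counts have $\widehat{\mathbb P}$-probability $e^{-NH(Q^\pi\mid\Pi^\pi)+o(N)}$. By (9), their $\widetilde{\mathbb P}$-probability is at least

$$e^{-N(\tilde I(Q)+k\varepsilon)+o(N)} .$$

They imply $\Omega_N$ and $L^N\in\mathcal U$.

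It remains to make the ends distinct. Given the patterns, the points of a cell $c$ are formed by attaching the ends of ranks $2,\dots,k$ through successive uniform bijections. Here $n_c$ is zero or of order $N$.

Each node has at most $j$ ends. So at each stage, the attachments that repeat no node form a bipartite graph with all degrees at least $n_c-kj\ge n_c/2$. Such a graph has a perfect matching. By M. Hall [15], a bipartite graph with a perfect matching and minimum degree $d$ has at least $d!$ of them. Each stage therefore succeeds with probability at least $n_c^{-kj}$. This costs only a power of $N$, and (ii) follows. ∎

### 4.2. Proof of Theorem 1

Apply Proposition 2 with $k=2$. A single outgoing trip is admissible when $v\ge1$, and a single incoming trip when $v<K$. By (A), $m$ charges types of both kinds.

By Lemma 1 and the continuity of the bounded function $\Phi$, $(L^N)$ is exponentially tight under $\mathbb P$ and satisfies both local bounds with $I=\tilde I-\Phi$. The two bounds imply that $I$ is lower semicontinuous. With exponential tightness, they give the full principle and the compactness of the level sets [6, Theorem 4.1.11 and Lemma 1.2.18].

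Now let $Q_n\to Q$ be laws carried by $\mathcal A$, with $Q\ll\Pi$, and let $r_n\to r$. Almost surely under $Q$, no event occurs at time $r$. Hence $\Lambda_{Q_n}(r_n)\to\Lambda_Q(r)$, and $\Lambda_{Q_n}\to\Lambda_Q$ uniformly. The contraction principle needs continuity only where the rate is finite [6, Section 4.2.1], and it gives the second statement. ∎

### 4.3. Star-shaped loss networks

Consider $N$ initially empty links of capacity $K\ge1$. Each ordered $k$-tuple of distinct links receives calls at rate $\lambda N^{1-k}$. A call is accepted if none of its links is full. It then holds one channel on each of them for a common duration, with an arbitrary law on $(0,\infty)$.

The mark of a call is its pair of starting and ending times, and $\kappa$ is defined as in Section 2.1. There is a single type, $\mathcal A$ is the set of histories that respect the capacity, and $b_Q(r)$ is the $Q$-probability of not being full at time $r$.

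**Corollary 1 (Loss networks).** *On $[0,T]$, the empirical measure of the link histories satisfies a large deviation principle at speed $N$, with good rate function*

$$\tilde I(Q)-\lambda\int_0^T\big(1-b_Q(r)^k\big)\,dr .$$

*Proof.* A history is inadmissible exactly when, for some $K+1$ of its calls, the last start strictly precedes the first end. So $\mathcal A$ satisfies the assumptions of Section 4.1. The likelihood formula gives the density

$$\mathbf 1_{\Omega_N^*}\exp\Big(N\lambda\int_0^T\big(1-b_{L^N}(r)^k\big)\,dr+O(1)\Big).$$

We conclude as in Section 4.2. ∎

## 5. A station conditioned on a rare event

From now on, (A) and (B) hold. Let $e_1,\dots,e_4$ be the canonical basis and $p_r=\Lambda_P(r)$. For $n\in\{K-1,K\}$, let $\mathcal L_r^n$ be the generator on $\Sigma_n$ with the following transitions.

| Jump from $z$ | $+e_1$ | $e_2-e_1$ | $e_3-e_2$ | $e_4-e_3$ | $-e_4$ |
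|---|---|---|---|---|---|
| Rate | $\lambda a(r)\mathbf 1_{\{\lvert z\rvert<n\}}$ | $\nu z_1$ | $\mu z_2$ | $\lambda b(r)\mathbf 1_{\{z_3>0\}}$ | $\nu z_4$ |

Thus $\mathcal L^K_r$ generates $\overline Z$, while $\mathcal L_r^{K-1}$ describes the rest of a station in which one space is blocked. Let $W_{s,t}$ be the transition matrices of $\mathcal L^{K-1}$. Let $q_r$ be $p_r$ conditioned on $\Sigma_{K-1}$, and let $y^*=(K-1)e_3$. For $f:\Sigma_K\to\mathbb R$, put

$$\ell_T(f)=(\delta_{y^*}-q_0)\,W_{0,T}\,\big[f(\cdot+e_2)-f(\cdot+e_3)\big].$$

**Theorem 2 (The conditioned station is not Markov).** *Assume (A), (B) and $\ell_T(f)\ne0$. There are $c,C,\varepsilon_0>0$ such that the following holds for $0<\varepsilon<\varepsilon_0$. Condition the network on the event*

$$\Lambda^N(T)(f)\ge p_T(f)+\varepsilon ,$$

*which has positive probability for large $N$. The laws of the trajectory $(Z(r))_{r\le T}$ of a uniformly chosen station are then tight. In total variation, every limit point is within $C\varepsilon$ of the law of $\overline Z$, and at distance at least $c\varepsilon$ from the law of every Markov process on $\Sigma_K$, homogeneous or not.*

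*For every $T$, the linear form $\ell_T$ is non-zero. For $f=\mathbf 1_{\{V=0\}}$, one has $\ell_T(f)\neq0$ for all $T$ outside a locally finite subset of $[0,\infty)$.*

**Remark 1.** The part of the perturbation that no Markov model can reproduce is thus of the same order as the whole perturbation. We do not know whether the conclusion can fail at the exceptional values of $T$.

The proof has five steps. Step 1 constructs a tilt $D$ adapted to $f$. Steps 2 and 3 show that the tilted law is not Markov. Step 4 shows that the conditioned law is much closer to the tilted law than any Markov law is. Step 5 checks the condition on $f$. We extend $f$ by $0$ outside $\Sigma_K$ and write $f_T=f(Z(T))$.

**STEP 1: THE TILT.** Let $U$ solve the linear differential equation

$$\partial_rU+\mathcal L_r^KU+h=0,\qquad U(T,\cdot)=f,\qquad h(r,z)=h_1(r)\mathbf 1_{\{z_3>0\}}+h_2(r)\mathbf 1_{\{|z|<K\}},\tag{10}$$

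where

$$h_1(r)=\lambda\sum_{|z|<K}p_r(z)\,[U(r,z+e_1)-U(r,z)],$$

$$h_2(r)=\lambda\sum_{z_3>0}p_r(z)\,[U(r,z-e_3+e_4)-U(r,z)].$$

Put $F=f_T+\int_0^T(h_1A+h_2B)\,dr$. For a history $x$ whose trips are all booked by time $r$, let $F_r(x)$ be the mean of $F$ when $x$ is continued after $r$ with the intensities of $P$. Let $x_{<s}$ be the part of $x$ booked before $s$. Define

$$D^\pm(\omega,x)=F_s(x_{<s}\text{ with }\omega\text{ added to }\xi^\pm)-F_s(x_{<s}).$$

These functions are bounded and predictable. Along a history, $F_r$ jumps by $D^\pm$ at bookings and obeys the backward equation between them. Therefore, $\Pi$-almost surely,

$$F=F_0(v)+\Sigma D-\int(bAD^-+aBD^+)\,d\kappa .\tag{11}$$

For $Q$ with $I(Q)<\infty$, put

$$M(Q)=Q(\Sigma D)-\int\big(b_Q\,Q(AD^-)+a_Q\,Q(BD^+)\big)\,d\kappa .$$

Since $v$ has law $m$ under both $Q$ and $P$, integrating (11) gives

$$Q(F)-P(F)=M(Q)+\int\big((b_Q-b)P(AD^-)+(a_Q-a)P(BD^+)\big)\,d\kappa+O(\|Q-P\|^2).$$

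Under $P$, given the trajectory up to time $s$, the remaining durations are independent exponentials. By (10), $U(s,z)$ is the mean of $f_T+\int_s^Th(r,Z(r))\,dr$ given $Z(s)=z$. So, after averaging over the two durations of $\omega$, $\lambda P(AD^-)$ becomes $h_2(s)$ and $\lambda P(BD^+)$ becomes $h_1(s)$. The integral above is then $(Q-P)(F-f_T)$, and

$$Q(f_T)-P(f_T)=M(Q)+O(\|Q-P\|^2).\tag{12}$$

For small $\theta>0$, write $Q_\theta=Q^{\theta D}$. By (7), $\|Q_\theta-P\|=O(\theta)$.

**STEP 2: THE EFFECT OF A TRIP ON ITS DESTINATION.** Let $\eta(\omega)=P(BD^+(\omega))/b(s)$. For $s\le t\le T$, let $\bar\eta(s,t)$ be its average over the trip time. We compute $\partial_s\partial_t\bar\eta$.

Add the incoming trip $\omega$ to a station that is not full at time $s$. On $[s,t)$ its state is $Y(r)+e_1$, where $Y$ has generator $\mathcal L^{K-1}_r$ and $Y(s)\sim q_s$. At time $t$ the state becomes $Y(t)+e_2$. Thus, up to a function of $s$ alone,

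$$\bar\eta(s,t)=\mathbb E\Big[\int_s^th(r,Y(r)+e_1)\,dr+U(t,Y(t)+e_2)\Big].$$

Put $w_t=U(t,\cdot+e_2)-U(t,\cdot+e_3)$. For $y\in\Sigma_{K-1}$, we have $h(t,y+e_1)=h(t,y+e_2)$ and

$$\mathcal L_t^KU(t,y+e_2)=\mathcal L_t^{K-1}[U(t,\cdot+e_2)](y)-\mu\,w_t(y).$$

With (10), this gives $\partial_t\bar\eta=\mu\,q_sW_{s,t}w_t$. Hence

$$\partial_s\partial_t\bar\eta(s,t)=\mu\,(q_s'-q_s\mathcal L_s^{K-1})\,W_{s,t}\,w_t ,$$

which is continuous on $0\le s\le t\le T$.

The restriction $\hat p_s=b(s)q_s$ of $p_s$ to $\Sigma_{K-1}$ satisfies $\hat p_s'=\hat p_s\mathcal L_s^{K-1}+j_s$, where

$$j_s(y)=\mathbf 1_{\{|y|=K-1\}}\big(\nu(y_4+1)\,p_s(y+e_4)-\lambda a(s)\,p_s(y)\big)$$

is the net flow from the full states. Therefore

$$q_s'-q_s\mathcal L_s^{K-1}=\frac{j_s-j_s(\Sigma_{K-1})\,q_s}{b(s)} .$$

At time $0$ no car is booked, so $j_0=-\lambda a(0)\,m(K-1)\,\delta_{y^*}$. It follows that

$$\partial_s\partial_t\bar\eta(0,T)=-\frac{\lambda\mu\,a(0)\,m(K-1)}{b(0)}\,\ell_T(f)\ne0.\tag{13}$$

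Choose $d\in(0,T/4)$ such that $\partial_s\partial_t\bar\eta$ does not vanish on $[0,2d]\times[T-2d,T]$.

**STEP 3: THE TILTED LAW IS NOT MARKOV.** For $i,j\in\{1,2\}$, let $C_{ij}$ be the set of trajectories that start at $y^*$ and make exactly two jumps:

- an outgoing booking at a time $s\in((i-1)d,\ id)$;
- its pick-up at a time $t\in(T-jd,\ T-(j-1)d)$.

These events have positive $P$-probability by (B). Put

$$\det Q=Q(C_{11})Q(C_{22})-Q(C_{12})Q(C_{21}).$$

All these trajectories are in the same state at time $T/2$. Hence $\det Q=0$ whenever $Z$ is Markov under $Q$.

Write the functions $\alpha$ and $\beta$ of the fixed point $Q_\theta$ as $a(1+\alpha_1)$ and $b(1+\beta_1)$. Uniformly in $\omega$, both $\alpha_1$ and $\beta_1$ are $O(\theta)$, and

$$\beta_1(\omega)=\frac{b_{Q_\theta}(s)-b(s)}{b(s)}+\theta\eta(\omega)+O(\theta^2).$$

On $C_{ij}$, the history is almost surely $x=(K-1,\delta_\omega,0)$. By (5) and (11),

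$$\log\frac{dQ_\theta}{dP}(x)=\theta\big(F(x)-F_0(K-1)\big)+\beta_1(\omega)-\int(bA\beta_1+aB\alpha_1)\,d\kappa+O(\theta^2).$$

For such $x$, the function $A(\cdot,x)$ depends only on $s$, $B(\cdot,x)\equiv1$, and $Z(T)=(K-2)e_3$. So there is a function $\varphi_\theta=O(\theta)$ of $s$ alone such that

$$\frac{dQ_\theta}{dP}(x)=1+\varphi_\theta(s)+\theta\eta(\omega)+O(\theta^2).$$

Under $P(\cdot\mid C_{ij})$, the variables $s$, $t$ and $u-t$ are independent. The law of $s$ depends only on $i$, that of $t$ only on $j$, and $u-t\sim\mathrm{Exp}(\mu)$. Let $\eta_{ij}$ be the mean of $\bar\eta(s,t)$ under this law. Functions of $s$ alone cancel in the determinant at first order, and we get

$$\det Q_\theta=\theta\,P(C_{11})P(C_{22})\,(\eta_{11}+\eta_{22}-\eta_{12}-\eta_{21})+O(\theta^2).$$

Up to sign, the bracket is an average of integrals of $\partial_s\partial_t\bar\eta$ over rectangles in $[0,2d]\times[T-2d,T]$. It is non-zero by the choice of $d$. Since $\det$ is Lipschitz for total variation, there is $c_1>0$ such that, for small $\theta$,

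$$\text{the law of }Z\text{ under }Q_\theta\text{ is at distance at least }c_1\theta\text{ from every Markov law.}\tag{14}$$

**STEP 4: THE CONDITIONED LAW IS CLOSE TO THE TILTED LAW.** Write $\widehat D=D^-(\omega,x)+D^+(\omega,y)$, and consider the measure

$$n_Q(d\omega,dx,dy)=A(s,x)B(s,y)\,\kappa(d\omega)\,Q(dx)\,Q(dy).$$

Put $\sigma^2=n_P(\widehat D^2)$. If $\sigma=0$, then $P$ is a fixed point of $\Psi_{\theta D}$, so $Q_\theta=P$. This contradicts (14), and thus $\sigma>0$.

For the tilt $\theta D$, we have $\int(\alpha\beta-a_Qb_Q)\,d\kappa=n_Q(e^{\theta\widehat D}-1)$. Hence, whenever $I(Q)<\infty$,

$$\mathcal E_{\theta D}(Q)=\theta M(Q)-\tfrac12\theta^2\sigma^2+O(\theta^3+\theta^2\|Q-P\|).\tag{15}$$

The intensities of $Q_\theta$ give

$$M(Q_\theta)=n_{Q_\theta}\big(\widehat D(e^{\theta\widehat D}-1)\big)=\theta\sigma^2+O(\theta^2).$$

By (12), (15) and Proposition 1,

$$Q_\theta(f_T)-P(f_T)=\theta\sigma^2+O(\theta^2),\qquad I(Q_\theta)=\tfrac12\theta^2\sigma^2+O(\theta^3).$$

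Let $\mathcal G=\{Q:Q(f_T)\ge P(f_T)+\varepsilon\}$ and $\theta=\varepsilon/\sigma^2$. The map $Q\mapsto Q(f_T)$ is continuous at every $Q\ll\Pi$. For a large constant $C'$, the law $Q_{\theta+C'\varepsilon^2}$ is therefore interior to $\mathcal G$. Its cost is

$$i_\varepsilon=\frac{\varepsilon^2}{2\sigma^2}+O(\varepsilon^3).$$

By Theorem 1, $\mathbb P(L^N\in\mathcal G)\ge e^{-Ni_\varepsilon+o(N)}$.

The set $\mathcal K=\overline{\mathcal G}\cap\{I\le i_\varepsilon\}$ is compact and contained in $\mathcal G$. Outside any open neighborhood of $\mathcal K$, the infimum of $I$ over $\overline{\mathcal G}$ exceeds $i_\varepsilon$. So the conditional laws of $L^N$ are tight, and their limit points are carried by $\mathcal K$.

Let $Q\in\mathcal K$. Proposition 1 with zero tilt gives $\|Q-P\|=O(\varepsilon)$. Then (12) gives $M(Q)\ge\varepsilon-O(\varepsilon^2)$, and (15) gives

$$\mathcal E_{\theta D}(Q)\ge\frac{\varepsilon^2}{2\sigma^2}-O(\varepsilon^3).$$

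Proposition 1 with the tilt $\theta D$ now yields, uniformly on $\mathcal K$,

$$\|Q-Q_\theta\|=O(\varepsilon^{3/2}).\tag{16}$$

The conditional law of the history of a uniformly chosen station is $\mathbb E[L^N\mid L^N\in\mathcal G]$. These laws are tight. Their limit points are mixtures of elements of $\mathcal K$, so they satisfy (16) and are absolutely continuous with respect to $\Pi$. The map from admissible histories to trajectories is $\Pi$-a.s. continuous for the Skorokhod topology. Hence (7), (14) and (16) prove the first part of the theorem.

**STEP 5: THE CONDITION ON $f$.** By (B), $q_0\ne\delta_{y^*}$. The matrix $W_{0,T}$ is invertible, being a fundamental matrix of a linear differential equation. Every function on $\Sigma_{K-1}$ has the form $f(\cdot+e_2)-f(\cdot+e_3)$, as one sees by defining $f(z)$ inductively in $z_3$. Thus $\ell_T\ne0$.

The function $r\mapsto p_r$ solves a polynomial differential equation, so it is real analytic on $[0,\infty)$. The same is then true of $T\mapsto\ell_T(f)$. For $f=\mathbf 1_{\{V=0\}}$, since $K\ge2$,

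$$\ell_0(f)=-\frac{m(0)}{1-m(K)}\ne0 .$$

So the zeros of $T\mapsto\ell_T(f)$ form a locally finite set. This completes the proof. ∎

**Remark 2.** The memory enters through $\eta$. Under the conditioning, a pick-up is hastened or delayed according to its effect on the *other* station of the booking. By (13), the age of the booking carries information about that effect, and the state $Z$ does not record this age.

## 6. Memory of the rate function

**Theorem 3 (No Lagrangian).** *Assume (A) and (B), and let $0<\tau<T$. There are trajectories $\Lambda^1$ and $\Lambda^2$ with $J(\Lambda^1)<\infty$, $J(\Lambda^2)<\infty$ and $\Lambda^1(\tau)=\Lambda^2(\tau)$, such that the trajectory $\Lambda$ equal to $\Lambda^1$ on $[0,\tau]$ and to $\Lambda^2$ on $[\tau,T]$ has $J(\Lambda)=\infty$.*

*In particular, on absolutely continuous trajectories started at $p_0$, $J$ is not of the form $\int_0^T\mathsf L(r,\Lambda(r),\dot\Lambda(r))\,dr$ with $\mathsf L$ taking values in $[0,\infty]$.*

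*Proof.* Say that a trip is booked in period 1 if $s<\tau/2$, and in period 2 if $\tau/2<s<\tau$. Call it *early* if $\tau<t<T<u$, and *late* if $t>T$.

Fix $0<\varepsilon<\frac12\min_v m(v)$. The laws $Q_1$ and $Q_2$ each contain four groups of single-trip histories, of mass $\varepsilon$ per group. The trip has law $\kappa$ conditioned on the class shown in the table. The remaining mass is on idle histories, so that $v\sim m$.

| Group | State while the booking is pending | Under $Q_1$ | Under $Q_2$ |
|---|---|---|---|
| $v=K$, outgoing | $z^-=(K-1)e_3+e_4$ | period 1, late | period 1, early |
| $v=1$, outgoing | $e_4$ | period 2, late | period 2, late |
| $v=0$, incoming | $e_1$ | period 2, late | period 1, early |
| $v=1$, incoming | $z^+=e_1+e_3$ | period 1, late | period 2, late |

Both laws are feasible and have bounded density with respect to $\Pi$. So $\Lambda^1=\Lambda_{Q_1}$ and $\Lambda^2=\Lambda_{Q_2}$ are absolutely continuous and have finite cost. They agree at time $\tau$, when all four groups are pending.

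Suppose that $I(Q)<\infty$ and $\Lambda_Q=\Lambda$. The only states ever charged by $\Lambda$ are the states $ve_3$, the four states in the table, and $e_2$. Since $Q\ll\Pi$, jumps occur one at a time and each visit lasts a positive time. By Fubini's theorem, $Q$-almost no trajectory visits any other state. Let

$$E_0=\{\omega:\ s\le\tau/2<t\le T\}.$$

A station with an incoming booking pending at time $\tau/2$ is in state $z^+$. Any jump from $z^+$ leads to $2e_1+e_3$, $e_2+e_3$ or $e_1+e_4$. None of these states is visited. So that car is not picked up by time $T$, and $Q(\xi^+(E_0))=0$.

On the other hand, $z^-$ has mass $\varepsilon$ at time $\tau/2$ and mass $0$ at time $T$. A station in $z^-$ is full, and a second outgoing booking would lead to a state that is not visited. So it can leave $z^-$ only through the pick-up of its booked car. Thus $Q(\xi^-(E_0))\ge\varepsilon$.

The two mean measures differ, which contradicts feasibility. Hence $J(\Lambda)=\infty$. A non-negative Lagrangian would give $J(\Lambda)\le J(\Lambda^1)+J(\Lambda^2)$. ∎

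**Remark 3.** The effect persists when all states are charged at positive times. Replace $Q_i$ by $(1-\theta)Q_i+\theta P$. The two costs stay bounded as $\theta\to0$, because $I\le H(\cdot\mid\Pi)$ on feasible laws and $H$ is convex. The cost of the concatenation tends to infinity, by lower semicontinuity of $J$.
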